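# Consistent and Exaggeration-Proof Mechanisms for Proportionally Fair Obnoxious Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic, anonymous mechanisms that place an obnoxious facility on $[0,1]$. In this setting the proportional fairness axioms 2-IFS and 2-UFS rule out strategyproofness. We ask which fair mechanisms keep one consequence of strategyproofness, that moving a report away from the facility has no effect, and are also consistent when two populations are merged. Under 2-UFS there is exactly one, up to tie-breaking: it maximizes $\sum_i|y-x_i|+ny(1-y)$. Under 2-IFS uniqueness fails, but up to ties the only remaining freedom is which half of the interval to use.

The 2-UFS mechanism also satisfies the stronger axiom 2-PF. With a variant for the hybrid model, it shows that the utilitarian prices of 2-PF and of hybrid UFS are both 2. It always has a strong Nash equilibrium, and every strong equilibrium is within a factor $2+\sqrt5$ of the optimal utilitarian welfare. For strong $\epsilon$-equilibria with small $\epsilon>0$, this factor is asymptotically the best among 2-IFS mechanisms.

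## 1 Introduction

In the *obnoxious facility location problem (OFLP)*, $n$ agents live on the unit interval, and a planner chooses a site for something that none of them wants nearby. Lam et al. [2023] introduced proportional fairness to this problem. Their axiom 2-Unanimous Fair Share (2-UFS) keeps the facility at distance at least $\frac{k}{2n}$ from any $k$ agents who share a location. They showed that it can always be met, but not by a deterministic strategyproof mechanism.

The axiom alone leaves the planner much discretion. With one agent at $0.1$ and two at $0.9$, every location in $[\frac4{15},\frac{17}{30}]$ satisfies 2-UFS. When agents want the facility close, strategyproofness removes such discretion and singles out the Uniform Phantom mechanism [Freeman et al., 2021; Aziz et al., 2021]. Does the OFLP also have a canonical proportionally fair mechanism?

We show that it does, using two requirements. The first is *consistency*: if two communities would each choose the same site, they choose it when deciding together. The second is *exaggeration-proofness*: an agent cannot move the facility by claiming to live even further from it, on the same side. Together with 2-UFS, these force the mechanism to maximize

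$$\sum_{i=1}^n|y-x_i|+ny(1-y).$$

The winning location $y$ always has exactly a $y$ fraction of the agents on its left. In the example above it is $\frac13$.

**Contributions**

- We prove that a deterministic, anonymous, consistent and exaggeration-proof mechanism satisfies 2-UFS if and only if it always maximizes this *potential*. We assume neither continuity nor that the mechanism optimizes any objective.
- We show that most of this rigidity survives when 2-UFS is weakened to 2-Individual Fair Share (2-IFS). The half of the interval that is used then determines the outcome up to ties. Uniqueness itself fails.
- We show that the deterministic utilitarian price of fairness is exactly 2 for 2-Proportional Fairness (2-PF) and for hybrid UFS (H-UFS). Lam et al. proved that such locations exist and left their prices open.
- We prove that the truthful outcome of the potential-maximizing mechanism is always the outcome of a strong Nash equilibrium. Every strong equilibrium satisfies 2-PF for the true locations. For $\epsilon\le\frac1{4n}$, every strong $\epsilon$-equilibrium is within a factor $2+\sqrt5$ of the optimal welfare. For any $\epsilon>0$, no 2-IFS mechanism does asymptotically better.

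Table 1 collects the results on fairness. Two proofs are deferred to the appendix.

**Table 1.** Results for deterministic, anonymous mechanisms.

| Axiom | Consistent, exaggeration-proof mechanisms (up to ties) | Utilitarian price of fairness |
|---|---|---|
| 2-IFS | At most one candidate per half (Thm. 4) | 2 [Lam et al., 2023] |
| 2-UFS | Unique (Thm. 3) | 2 [Lam et al., 2023] |
| 2-PF | Unique (Thms. 1 and 3) | 2 (Thm. 2) |
| H-UFS | Not studied | 2 (Thm. 8) |

**Related Work** Mechanism design for the OFLP goes back to Cheng et al. [2013], and Chan et al. [2025] give recent results for $L_p$ objectives. The hybrid model is due to Feigenbaum and Sethuraman [2014]. The closest work is that of Lam et al. [2023], who analyze the mechanisms maximizing utilitarian welfare subject to 2-IFS or 2-UFS. Those mechanisms may have no pure Nash equilibrium. Cookson et al. [2026] study fairness for public bads in a different model, through Lindahl equilibria.

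Consistency is the axiom of Smith [1973] and Young [1975], and we take from Young the idea of separating convex sets of profiles. Lackner and Skowron [2021] combine it with proportionality to characterize Proportional Approval Voting. Jennings et al. [2021] study it for single-peaked preferences. Exaggeration-proofness is the outward half of the uncompromisingness condition of Border and Jordan [1983].

Two further ideas are borrowed. Lemma 1 is a one-dimensional relative of the exclusion arguments for charges in a uniform background (see Lieb et al. [2019]). The equilibria of Section 6 follow the voting-by-veto constructions of Peleg [1978] and Moulin [1981].

## 2 Model

A *profile* $x$ is a finite, nonempty multiset of locations $x_1,\dots,x_n\in[0,1]$, and $N=\{1,\dots,n\}$ is its set of agents. We write $x+x'$ for the multiset union of two profiles. A *mechanism* $f$ maps each profile, of any size, to a location in $[0,1]$. All our mechanisms are therefore deterministic and anonymous.

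Agent $i$ has utility $|y-x_i|$ for location $y$. The utilitarian welfare is $\mathrm{UW}(y)=\sum_i|y-x_i|$, and $\mathrm{OPT}$ is its maximum on $[0,1]$. Since UW is convex and $\mathrm{UW}(0)+\mathrm{UW}(1)=n$,

$$\mathrm{OPT}=\max\{\mathrm{UW}(0),\mathrm{UW}(1)\}\ge n/2.$$

The *price* of a fairness axiom is the supremum, over all profiles, of OPT divided by the largest welfare of a location satisfying the axiom.

## 3 Axioms

### 3.1 Proportional Fairness

**Definition 1** (Lam et al. [2023]). A location $y$ satisfies

- *2-IFS* if $|y-x_i|\ge\frac1{2n}$ for every agent $i$;
- *2-UFS* if $|y-x_i|\ge\frac{|S|}{2n}$ for every set $S$ of co-located agents and every $i\in S$;
- *2-PF* if $|y-x_i|\ge\frac{|S|}{2n}-r(S)$ for every $S\subseteq N$ and $i\in S$, where $r(S)=\max_{j\in S}x_j-\min_{j\in S}x_j$.

Each axiom implies the one before it. A mechanism satisfies an axiom if all its outcomes do.

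### 3.2 Consistency and Exaggeration-Proofness

**Definition 2.** A mechanism $f$ is *consistent* if $f(x)=f(x')=y$ implies $f(x+x')=y$.

**Definition 3.** A mechanism $f$ is *exaggeration-proof* if its outcome $y=f(x)$ is unchanged whenever one agent moves *outward*, that is, from $x_i$ to $x_i'$ with $y<x_i<x_i'$ or $x_i'<x_i<y$.

A mechanism is *strategyproof* if no agent can ever gain by misreporting.

**Proposition 1.** *Every strategyproof mechanism is exaggeration-proof.*

*Proof.* Suppose $y<x_i<x_i'$, and let $y'$ be the new outcome. Truthfulness at $x_i$ gives $y\le y'\le2x_i-y$. Truthfulness at $x_i'$ gives $y'\le y$ or $y'\ge2x_i'-y$. Hence $y'=y$. The other side is symmetric. ∎

## 4 The Potential Mechanism

The *potential* of a location $y\in\mathbb R$ at profile $x$ is

$$\Phi_x(y)=\sum_{i}|y-x_i|+ny(1-y).$$

The **Potential mechanism** $f_\Phi$ returns the leftmost maximizer of $\Phi_x$.

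Since $\int_0^1|y-t|\,dt=\frac12-y(1-y)$, this is where the actual population gains most over an evenly spread one. With the classic utilities $1-|y-x_i|$ in place of $|y-x_i|$, the same formula gives the Uniform Phantom mechanism.

### 4.1 Fairness

We state the basic inequality in a form that also covers the hybrid model.

**Lemma 1.** *Let $O\subseteq N$, let $c:\mathbb R\to\mathbb R$ be convex, and let $y$ maximize $\Psi(z)=\sum_{i\in O}|z-x_i|+c(z)-nz^2$ over $\mathbb R$. Then $\Psi'(y)=0$ and no agent of $O$ is at $y$. Every $S\subseteq O$ lying on one side of $y$ satisfies*
$$\sum_{i\in S}|y-x_i|\ge\frac{|S|^2}{2n}.$$

*Proof.* The left derivative of $\Psi$ never exceeds its right derivative, and it is strictly smaller at the location of an agent in $O$. At a local maximum both derivatives must therefore vanish, which gives the first two claims.

Suppose $S$ lies to the right of $y$, and let $t>0$. At $y+t$, each convex term is at least its tangent line at $y$. The term of $i\in S$ exceeds its tangent by at least $2(t-|y-x_i|)$. Thus

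$$\Psi(y+t)-\Psi(y)\ \ge\ 2\sum_{i\in S}\bigl(t-|y-x_i|\bigr)-nt^2.\tag{1}$$

At a global maximum the left side is at most $0$, and $t=|S|/n$ gives the result. The other side is symmetric. ∎

Call a location $y$ *balanced* if no agent is at $y$ and exactly $ny$ agents lie to its left.

**Lemma 2.** *Every maximizer of $\Phi_x$ is balanced. If $y<z$ are both balanced, then*
$$\Phi_x(y)-\Phi_x(z)=2\sum_{i:\,y<x_i<z}\Bigl(x_i-\frac{y+z}2\Bigr).\tag{2}$$

*Proof.* If $k$ agents lie left of a maximizer $y$, Lemma 1 gives $0=\Phi_x'(y)=2(k-ny)$.

For (2), the $ny$ agents left of $y$ and the $n(1-z)$ agents right of $z$ contribute $n(z-y)(1-y-z)$ to the difference. The quadratic terms contribute the negative of this amount. Each remaining agent contributes $2x_i-y-z$. ∎

In particular, $f_\Phi$ always returns an unoccupied point of $\{0,\frac1n,\dots,1\}$.

**Lemma 3.** *Suppose no agent is at $y$ and, on each side of $y$, the $j$-th closest agent is at distance at least $\frac j{2n}$ for every $j$. Then $y$ satisfies 2-PF. Every maximizer of $\Phi_x$ meets this condition.*

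*Proof.* If $S$ lies on one side, its farthest member is at distance at least $\frac{|S|}{2n}$, and all other members are within $r(S)$ of that agent. If $S$ has $j\ge1$ members on the left and $j'\ge1$ on the right, then $r(S)\ge\frac{j+j'}{2n}$ and there is nothing to prove. For the last claim, apply Lemma 1 to the $j$ closest agents on one side. ∎

**Theorem 1.** *The Potential mechanism is consistent, is exaggeration-proof and satisfies 2-PF.*

*Proof.* Lemma 3 gives 2-PF. We have $\Phi_{x+x'}=\Phi_x+\Phi_{x'}$, so a common leftmost maximizer of the two summands is the leftmost maximizer of the sum.

An outward move of length $s$ raises the potential of the outcome by $s$, and that of any other location by at most $s$. The outcome therefore remains a maximizer, and no new maximizer appears. ∎

### 4.2 Price of Fairness

**Theorem 2.** *The Potential mechanism has welfare at least $\mathrm{OPT}-\frac n4\ge\frac12\mathrm{OPT}$. The price of 2-PF for utilitarian welfare is exactly 2.*

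*Proof.* For $y=f_\Phi(x)$,
$$\mathrm{UW}(y)+\tfrac n4\ge\Phi_x(y)\ge\max\{\Phi_x(0),\Phi_x(1)\}=\mathrm{OPT}.$$
The lower bound comes from an example of Lam et al. At the profile $(\frac14-\gamma,\frac34+\gamma)$ with small $\gamma>0$, we have $\mathrm{OPT}=1$, while every 2-IFS location has welfare $\frac12+2\gamma$. ∎

## 5 Characterization

In Lemmas 4–7, $f$ is an arbitrary consistent, exaggeration-proof mechanism satisfying 2-IFS. We first extract from $f$ a function $g$ that governs its choice between balanced locations. Fairness then imposes a mean value property on $g$.

### 5.1 Balanced Locations

Fix $y=k/n$ with $0\le k\le n$, and numbers $\frac1{2n}>\gamma=\gamma_1>\dots>\gamma_n>0$. The *chain around $y$* is the profile with agents at

$$y-\tfrac{2j-1}{2n}-\gamma_j\quad(1\le j\le k),\qquad y+\tfrac{2j-1}{2n}+\gamma_j\quad(1\le j\le n-k).$$

Such profiles also appear in the lower bounds of Lam et al. Under 2-IFS, the $j$-th agent on the right forbids the interval $(y+\frac{j-1}n+\gamma_j,\ y+\frac jn+\gamma_j)$, and symmetrically on the left. Consecutive intervals overlap, so together they cover $[0,1]\setminus[y-\gamma,y+\gamma]$.

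**Lemma 4.** *Every outcome of $f$ is balanced.*

*Proof.* Let $e_k$ have $k$ agents at $0$ and $n-k$ at $1$. On the chain around $k/n$, the outcome is within $\gamma$ of $k/n$, and outward moves turn the chain into $e_k$. As $\gamma$ is arbitrary, $f(e_k)=k/n$.

At any profile $x$, no agent is at $f(x)$. If $k$ agents lie to its left, outward moves give $f(x)=f(e_k)=k/n$. ∎

By consistency, replicating a profile does not change its outcome. We may thus regard $f$ as a function of the distribution of the agents. The distributions with a given outcome are closed under rational convex combinations, and under outward moves of any rational amount of mass. We write $\delta_t$ for a unit mass at $t$.

Let $u<v$ be rationals in $[0,1]$. A *filling* of $[u,v]$ is a finitely supported measure $\mu$ on $(u,v)$ with rational masses summing to $v-u$. Its *outcome* is

$$f\bigl(u\delta_0+\mu+(1-v)\delta_1\bigr),$$

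which lies in $[u,v]$ by Lemma 4. The filling is *low* if its outcome is $u$, and *high* if its outcome is $v$.

We call $[u,v]$ *exact* if the filling $(v-u)\delta_t$ is low whenever $t>\frac{u+v}2$ and high whenever $t<\frac{u+v}2$. A *cell* is an interval $[\frac kn,\frac{k+1}n]\subseteq[0,1]$, for any integers $k$ and $n\ge1$.

**Lemma 5.**

1. *Every cell is exact. If $f$ satisfies 2-UFS, every interval with rational endpoints is exact.*
2. *The sum of low fillings of $[u,w]$ and $[w,v]$ is a low filling of $[u,v]$. The same holds for high fillings.*

*Proof.* (1) By Lemma 4, the outcome of $(v-u)\delta_t$ is $u$ or $v$. If $t$ is not the midpoint, the nearer endpoint is at distance less than $\frac{v-u}2$ from $t$, which 2-UFS forbids. For a cell of length $\frac1n$, the mass at $t$ can be a single agent out of $n$, so 2-IFS suffices.

(2) Let $\mu_1,\mu_2$ be the low fillings, and let $z$ be the outcome of their sum. If $z>w$, moving the mass of $\mu_1$ to $0$ shows that $\mu_2$ has outcome $z$, a contradiction. So $z\le w$. Moving the mass of $\mu_2$ to $1$ now shows that $z$ is the outcome of $\mu_1$, which is $u$. High fillings are symmetric. ∎

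### 5.2 A Separating Function

**Lemma 6.** *For each cell $J=[a,b]$ there is a nonconstant, nondecreasing, integrable function $g:(a,b)\to\mathbb R$ with the following property. For every filling $\mu$ of an interval $[u,v]\subseteq J$,*
$$\int g\,d\mu\ge\int_u^vg(t)\,dt\ \text{ if $\mu$ is low},\qquad\int g\,d\mu\le\int_u^vg(t)\,dt\ \text{ if $\mu$ is high}.$$

*Proof.* Put $\ell=b-a$, $p=a+\ell/5$ and $q=b-\ell/5$. As $J$ is exact, $\ell\delta_q$ is low and $\ell\delta_p$ is high.

**Step 1: Two families of low fillings.** A filling of $J$ with mass at least $\ell/2$ at $q$ cannot be high. Otherwise, keep mass $\ell/2$ at $q$ and move the rest of the filling to $0$. This gives a high filling of the cell $[a+\ell/2,b]$ concentrated to the right of its midpoint, contradicting Lemma 5.

Such a filling is therefore low provided no $w\in(a,b)$ is balanced. Balance at $w$ requires mass $w-a$ in $(a,w)$ and mass $b-w$ in $(w,b)$. This yields two families of low fillings.

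- **(A)** $(1-\eta)\ell\delta_q+\eta\mu$, for any filling $\mu$ of $J$ and all sufficiently small rational $\eta>0$. A balanced $w$ would lie within $\eta\ell$ of an endpoint of $J$, and for small $\eta$ there is no mass that close to an endpoint.
- **(B)** $\sigma_M=\frac\ell2\delta_q+\frac\ell{2M}\sum_{j=1}^M\delta_{a+j\ell/(2M)}$, for any $M\ge1$. At an unoccupied $w\in(a,b)$, the mass of $(a,w)$ is less than $w-a$ if $w<q$, and greater if $w>q$.

By the symmetric argument, the mirror images of these fillings, which use $p$ in place of $q$, are high.

**Step 2: Separation.** Let $V$ be the rational vector space of finitely supported signed measures on $(a,b)$ with rational masses summing to $0$. Let $K\subseteq V$ consist of all elements

$$\lambda(\mu-\mu')+\tau,$$

where $\lambda>0$ is rational, $\mu$ is a low and $\mu'$ a high filling of $J$, and $\tau$ is a nonnegative rational combination of measures $\delta_t-\delta_s$ with $s<t$. By consistency, $K$ is closed under addition and positive rational scaling. It contains $e=\delta_q-\delta_p$.

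We have $0\notin K$. Indeed, $\mu'=\mu+\tau/\lambda$ would mean that $\mu'$ stochastically dominates $\mu$. Then $\mu'$ arises from $\mu$ by moving mass to the right, so it is low.

Every $\xi\in V$ is a positive multiple of a difference of two fillings of $J$. By (A) and its mirror image, $re+\xi\in K$ for some rational $r$. Define

$$P(\xi)=\inf\{r\in\mathbb Q:\ re-\xi\in K\}.$$

This is finite: if $re-\xi$ and $r'e+\xi$ both lie in $K$, then $(r+r')e\in K$, so $r+r'>0$. The function $P$ is sublinear and is nonpositive on $-K$. Moreover $P(e)\le1$ and $P(-e)\le-1$.

The Hahn–Banach theorem, whose proof applies to rational vector spaces, gives a $\mathbb Q$-linear map $\Lambda:V\to\mathbb R$ with $\Lambda\le P$. Then $\Lambda\ge0$ on $K$ and $\Lambda(e)=1$.

Set $g(t)=\Lambda(\delta_t-\delta_p)$, so that $g(p)=0$ and $g(q)=1$. For $s<t$ we have $e+r(\delta_t-\delta_s)\in K$ for all rational $r>0$, so $g$ is nondecreasing. Finally,

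$$\int g\,d\mu\ge\int g\,d\mu'\quad\text{for every low filling $\mu$ and high filling $\mu'$ of $J$.}\tag{3}$$

**Step 3: Integrability.** Apply (3) to $\sigma_M$ and $\ell\delta_p$. It shows that the right-endpoint Riemann sums of $g$ on $(a,a+\ell/2]$ are bounded below. Along $M=2^j$ they decrease to the integral, by monotone convergence. Thus $g$ is integrable near $a$, and symmetrically near $b$.

**Step 4: Subintervals.** Let $\mu$ be a low filling of $[u,v]$. Cut $J$ into cells of length $1/M$, where $M$ is a common denominator of $a,b,u,v$. A mass $1/M$ placed two thirds of the way along one of these cells is low, and placed one third of the way along it is high.

By Lemma 5, $\mu$ together with the low masses outside $[u,v]$ is a low filling of $J$. All the high masses together form a high filling of $J$. We apply (3) and let $M\to\infty$.

The resulting Riemann sums converge to the corresponding integrals. To see this, note that the terms of the two end cells tend to $0$ because $g$ is monotone and integrable, while every other term lies between the integrals over its two neighbouring cells. Hence

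$$\int g\,d\mu+\int_{J\setminus[u,v]}g\ \ge\ \int_Jg,$$

as required. High fillings are symmetric. ∎

We write $\operatorname{avg}_Ig$ for the average of $g$ over $I$, and $g(m-)$, $g(m+)$ for its one-sided limits.

**Lemma 7.** *Let $J$ and $g$ be as in Lemma 6.*

1. *Every exact interval $I\subseteq J$ with midpoint $m$ satisfies*
$$g(m-)\le\operatorname{avg}_Ig\le g(m+).\tag{4}$$
2. *If $g$ is affine and $f(x)\in J$, then $f(x)$ has the largest potential among the balanced locations in $J$.*

*Proof.* For (1), apply Lemma 6 to one-point fillings whose point tends to $m$.

For (2), let $z=f(x)$ and let $y<z$ be a balanced location in $J$. Move the agents left of $y$ to $0$ and those right of $z$ to $1$. The outcome is still $z$, so the remaining agents form a high filling of $[y,z]$. Since $g$ is affine with positive slope, Lemma 6 says that their mean is at most $\frac{y+z}2$. By (2), $\Phi_x(y)\le\Phi_x(z)$. The case $y>z$ is symmetric. ∎

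### 5.3 Unanimous Fair Share

**Theorem 3.** *A consistent, exaggeration-proof mechanism satisfies 2-UFS if and only if it returns a maximizer of $\Phi_x$ at every profile $x$.*

*Proof.* Every maximizer satisfies 2-UFS by Lemma 3. Conversely, let $f$ satisfy 2-UFS, and take $g$ from Lemma 6 with $J=[0,1]$. Then (4) holds for all intervals with rational endpoints.

Fix $0<r<\frac12$. Approximating by such intervals gives

$$g(t)=\frac1{2r}\int_{t-r}^{t+r}g$$

at every continuity point $t\in(r,1-r)$ of $g$. The right side is continuous in $t$ and $g$ is monotone, so the identity holds throughout $(r,1-r)$.

Applying the identity repeatedly shows that $g$ is smooth, and a Taylor expansion as $r\to0$ gives $g''=0$. By Lemma 7, $f(x)$ has the largest potential among all balanced locations. By Lemma 2, it maximizes $\Phi_x$. ∎

By (2), for each $n$ ties occur only on finitely many hyperplanes of profiles. Everywhere else the three axioms force $f=f_\Phi$. Lemma 3 also gives the following.

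**Corollary 1.** *For consistent, exaggeration-proof mechanisms, 2-UFS and 2-PF are equivalent.*

### 5.4 Individual Fair Share

Under 2-IFS we know (4) only for cells. This no longer forces $g$ to be affine. A cell with $\frac12$ in its interior is centred at $\frac12$, so a jump there goes undetected. The next lemma shows that $\frac12$ is the only exceptional point. Its proof, in Appendix A, uses Diophantine approximation.

**Lemma 8.** *Let $J$ be $[0,\frac12]$ or $[\frac12,1]$, and let $g$ be nondecreasing on the interior of $J$. If (4) holds for every cell in the interior of $J$, then $g$ is affine.*

**Theorem 4.** *Let $f$ be consistent and exaggeration-proof and satisfy 2-IFS. If $f(x)$ lies in the half $J\in\{[0,\frac12],[\frac12,1]\}$, then it is a balanced location of largest potential in $J$.*

*Proof.* Both halves are cells. Combine Lemmas 4–8. ∎

Appendix B gives examples showing that the hypotheses of Theorem 3 are needed.

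**Proposition 2.** *Each of the following classes contains a mechanism that does not always maximize the potential:*

1. *consistent, exaggeration-proof mechanisms satisfying 2-IFS;*
2. *consistent mechanisms satisfying 2-UFS;*
3. *exaggeration-proof mechanisms satisfying 2-UFS.*

## 6 Strong $\epsilon$-Price of Anarchy

We now let agents misreport. Utilities and welfare always refer to the true profile $x$.

**Definition 4.** A reported profile is a *strong $\epsilon$-equilibrium* if no nonempty coalition can change its reports so that each member gains more than $\epsilon$. For $\epsilon=0$ it is a *strong equilibrium*. The *strong $\epsilon$-price of anarchy* of $f$ is the supremum of $\mathrm{OPT}/\mathrm{UW}(f(x'))$ over all $n$-agent profiles $x$ and their strong $\epsilon$-equilibria $x'$.

The benchmark here is the unconstrained optimum, whereas Lam et al. use the mechanism's truthful outcome.

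**Theorem 5.** *At every profile $x$, the Potential mechanism has a strong equilibrium with outcome $f_\Phi(x)$.*

*Proof.* Let $y=f_\Phi(x)$. The $j$-th closest agent on the right reports $y+\frac jn$, and the $j$-th closest on the left reports $y-\frac jn$. As $y$ is balanced, these reports occupy all of $\{0,\frac1n,\dots,1\}$ except $y$. The outcome is therefore $y$.

A coalition that moves the outcome to $y\pm\frac jn$ must contain the agent who reported that point. By Lemma 3, her distance from $y$ is some $d\ge\frac j{2n}$. Her new utility is $|d-\frac jn|\le d$, so she does not gain. ∎

**Theorem 6.** *Under the Potential mechanism, every strong equilibrium outcome satisfies 2-PF for the true profile. For $0\le\epsilon\le\frac1{4n}$, the strong $\epsilon$-price of anarchy is at most $2+\sqrt5$.*

*Proof.* Let $y=k/n$ be the outcome of a strong $\epsilon$-equilibrium. Suppose the $j$-th closest agent in $[y,1]$ is at distance $d<\frac j{2n}-\epsilon$, and let the $j$ closest agents in $[y,1]$ all report $y+d$. By 2-UFS, the new outcome is more than $d+\epsilon$ from $y+d$. A member at $y+s$ then has utility more than $s+\epsilon$, a contradiction.

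So on each side the $j$-th closest agent is at distance at least $\frac j{2n}-\epsilon$, and no agent is at $y$. For $\epsilon=0$, Lemma 3 gives 2-PF.

If $n-k+1$ agents were right of $y$, they could report $\frac kn,\frac{k+1}n,\dots,1$. The facility would move left, and each would gain at least $\frac1n$. Symmetrically, at most $k$ agents are left of $y$. Hence $y$ is balanced.

Let $L$ and $R$ be the total utilities of the agents left and right of $y$. Then

$$L\ge\sum_{j=1}^k\Bigl(\frac j{2n}-\frac1{4n}\Bigr)=\frac{ny^2}4,\qquad R\ge\frac{n(1-y)^2}4.$$

Put $\rho=2+\sqrt5$ and $y_0=\frac{3-\sqrt5}2$. Since $\mathrm{UW}(1)=n(1-y)+L-R$,

$$\begin{aligned}\rho\,\mathrm{UW}(y)-\mathrm{UW}(1)&\ge\frac n4\Bigl[(\rho-1)y^2+(\rho+1)(1-y)^2-4(1-y)\Bigr]\\&=\frac{n\rho}2(y-y_0)^2\ \ge\ 0.\end{aligned}\tag{5}$$

The comparison with $\mathrm{UW}(0)$ is symmetric. ∎

**Theorem 7.** *For every $\epsilon>0$, every 2-IFS mechanism has strong $\epsilon$-price of anarchy at least $2+\sqrt5-O(1/n)$.*

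*Proof.* Let $y$ be the multiple of $\frac1n$ nearest to $y_0$. The agents report the chain around $y$, with $\gamma\le\epsilon/2$. The $j$-th agent on the right is truly at $y+\frac j{2n}$, and the $j$-th on the left is truly at $y-\frac j{2n}$. The outcome is within $\gamma$ of $y$.

A deviation that keeps the outcome within $\gamma$ of $y$ gains nobody more than $2\gamma$. Any other outcome lies in the forbidden interval of some agent, say the $j$-th on her side, who must then belong to the coalition. Her utility was at least $\frac j{2n}-\gamma$ and is now at most $\frac j{2n}+\gamma$. So the chain is a strong $\epsilon$-equilibrium.

Its welfare is $\mathrm{UW}(y)+O(1)=\Theta(n)$. The inequality in (5) is tight up to $O(1)$ at this profile, and $|y-y_0|\le\frac1n$. The ratio is therefore at least $\rho-O(1/n)$. ∎

**Remark 1.** Theorem 6 needs coalitions. If all agents are at $\frac1{2n}$ and report $1$, then $f_\Phi$ returns $0$, and a single deviation yields only $0$ or $\frac1n$. This ordinary Nash equilibrium has ratio $2n-1$. Lam et al. found the same linear loss for their mechanisms.

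## 7 Extension: Hybrid Model

In the hybrid model the agents are split into a set $O$ with utilities $|y-x_i|$ and a set $C$ with utilities $1-|y-x_i|$. Welfare is again the sum of utilities. A location satisfies *H-UFS* [Lam et al., 2023] if each member of a co-located set $S\subseteq O$ has utility at least $\frac{|S|}{2n}$, and each member of a co-located set $S\subseteq C$ has utility at least $\frac{|S|}n$.

**Theorem 8.** *Every maximizer over $\mathbb R$ of*
$$\Psi(y)=\sum_{i\in O}\bigl(|y-x_i|+y(1-y)\bigr)-\sum_{i\in C}(y-x_i)^2$$
*lies in $[0,1]$, satisfies H-UFS and has at least half the optimal welfare. The price of H-UFS for utilitarian welfare is exactly 2.*

*Proof.* Lemma 1 applies to a maximizer $y$ and gives the guarantee for $O$. Let $k$ and $k'$ count the agents of $O$ left and right of $y$. The equation $\Psi'(y)=0$ gives

$$ny=k+\sum_{i\in C}x_i,\qquad n(1-y)=k'+\sum_{i\in C}(1-x_i).\tag{6}$$

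Thus $y$ is the average of $n$ numbers in $[0,1]$, and these include the locations of the agents in $C$. It lies in $[0,1]$ and is within $1-|S|/n$ of any co-located set $S\subseteq C$.

Write $d_i=|y-x_i|$ and take any $z\in[0,1]$. Using $\Psi(z)\le\Psi(y)$, $z(1-z)\ge0$ and $(z-x_i)^2\le|z-x_i|$, we get

$$\mathrm{UW}(z)\le\sum_{O}d_i+\frac{|O|}4+\sum_C(1-d_i^2).$$

Therefore

$$2\,\mathrm{UW}(y)-\mathrm{UW}(z)\ge\sum_Od_i+\sum_C(1-d_i)^2-\frac{|O|}4.\tag{7}$$

For $i\in C$, put $w_i=x_iy+(1-x_i)(1-y)$, so that $0\le w_i\le1-d_i$. Lemma 1 and (6) give

$$\begin{aligned}\sum_Od_i\ge\frac{k^2+k'^2}{2n}&\ge ky+k'(1-y)-\frac n2\bigl(y^2+(1-y)^2\bigr)\\&=\frac n2\bigl(y^2+(1-y)^2\bigr)-\sum_Cw_i\ \ge\ \frac n4-\sum_Cw_i.\end{aligned}$$

The right side of (7) is thus at least $\sum_C(\frac14-w_i+w_i^2)\ge0$. The example in Theorem 2, with $C=\emptyset$, gives the matching lower bound. ∎

## 8 Discussion

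Consistency and exaggeration-proofness do for the OFLP what strategyproofness does for the classic problem: with the group fairness axiom, they leave one mechanism up to ties. That mechanism also attains the optimal utilitarian price of fairness and, asymptotically, the optimal strong $\epsilon$-price of anarchy for small $\epsilon>0$.

Three questions remain open. Theorem 4 does not describe all admissible ways of choosing between the two halves. We do not know whether some 2-UFS mechanism has a constant price of anarchy for ordinary $\epsilon$-Nash equilibria. Finally, it would be interesting to find analogues of Theorem 3 on trees and in the plane.

## A Proof of Lemma 8

It suffices to prove that $g$ is convex, for either half. Applying this to $-g(1-t)$ then gives concavity. We may take $g$ right-continuous. This does not affect (4), and a convex right-continuous version is continuous and so equals $g$.

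Suppose $g$ is not convex. Then there are $a<b$ in the interior of $J$ and $\eta>0$ such that $h(t)=g(t)+\eta t^2$ lies strictly above its chord over $[a,b]$ at some point. The function $h$ is nondecreasing and upper semicontinuous. By (4), every cell $I\subseteq[a,b]$ with length $\ell$ and midpoint $m$ satisfies

$$\operatorname{avg}_Ih\ \ge\ h(m-)+\eta\ell^2/12.\tag{8}$$

Let $H$ be the least concave majorant of $h$ on $[a,b]$. By upper semicontinuity, $H$ is continuous, agrees with $h$ at $a$ and $b$, and is locally affine wherever $H>h$. So $\nu=-H''$ is a nonzero positive measure on $(a,b)$, concentrated on the contact set

$$Z=\{t\in(a,b):H(t)=h(t)\}.$$

We derive a contradiction by showing that $\nu=0$.

**Step 1: Rational points.** Suppose $\nu$ has an atom at $c=r/q\in Z$, written in lowest terms. Then $q\ge3$, because $c\notin\{0,\frac12,1\}$. Put

$$D=\limsup_{s\downarrow0}\frac{h(c+s)-h(c)}s\in[0,H'(c+)],\qquad\kappa=H'(c-)-D>0.$$

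As $t\to c$,

$$h(t)\le h(c)+D(t-c)-\kappa\max\{c-t,0\}+o(|t-c|).$$

Call $n$ *admissible* if $nr\equiv1\pmod q$. For such $n$, the interval $I_n$ of length $\frac1n$ starting at $c-\frac1{qn}$ is a cell. Its midpoint is $m_n=c+(\frac12-\frac1q)\frac1n>c$. Averaging the last inequality gives

$$\operatorname{avg}_{I_n}h\le h(c)+D(m_n-c)-\frac{\kappa}{2q^2n}+o(1/n).$$

Now let $s\downarrow0$ along a sequence attaining $D$, and take the largest admissible $n$ with $m_n>c+s$. The admissible numbers form an arithmetic progression, so $s=(1+o(1))(m_n-c)$. Hence

$$h(m_n-)\ge h(c+s)=h(c)+D(m_n-c)+o(1/n).$$

The last two displays contradict (8). So $\nu$ gives the rationals no mass.

**Step 2: Cells almost centred at an irrational point.** Let $c\in Z$ be irrational. By Dirichlet's theorem there are reduced fractions $r/q$ with $q$ arbitrarily large and $|c-r/q|<1/q^2$.

As $n$ ranges over the integers in $[q,2q)$, the product $nr$ takes every residue modulo $q$. Choose $n$ in this range so that the fractional part of $nr/q$ lies in $[\frac12-\frac3q,\frac12-\frac2q]$. Since $|nc-nr/q|<\frac2q$, the fractional part of $nc$ lies in $(\frac12-\frac5q,\frac12)$.

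We obtain cells $I\subseteq(a,b)$ of arbitrarily small length $\ell=1/n$ whose midpoints $m$ satisfy

$$0<m-c\le10\ell^2.$$

For small $\ell$, such a cell contains $[c-\frac\ell3,c+\frac\ell3]$.

Let $p\ge0$ be the slope of a supporting line of $H$ at $c$, and put $R(t)=H(c)+p(t-c)-H(t)$. Then $R$ is convex and nonnegative, with $R(c)=0$ and $R''=\nu$. From $h\le H$ and (8),

$$\frac{\eta\ell^2}{12}+\operatorname{avg}_IR\ \le\ p(m-c)-\bigl(h(m-)-h(c)\bigr).\tag{9}$$

**Step 3: The singular part.** Let $B=(c-\frac\ell6,c+\frac\ell6)$. The absolute slopes of $R$ at the two ends of $B$ sum to at least $\nu(B)$. Integrating $R$ over the two intervals of length $\ell/6$ adjacent to $B$ gives

$$\operatorname{avg}_IR\ge\ell\,\nu(B)/72.$$

Since $h$ is nondecreasing, the right side of (9) is at most $10p\ell^2$. So at every irrational $c\in Z$, the ratio $\nu(B)/|B|$ stays bounded along a sequence of intervals shrinking to $c$.

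A positive measure that is singular with respect to Lebesgue measure has infinite symmetric density almost everywhere with respect to itself [Rudin, 1987, Theorem 7.15]. Together with Step 1, this shows that $\nu$ is absolutely continuous.

**Step 4: The absolutely continuous part.** If $\nu\ne0$, then $Z$ has positive Lebesgue measure. Monotone functions and concave functions are differentiable almost everywhere. Hence $Z$ contains an irrational $c$ at which both $h$ and $H$ are differentiable, necessarily with the same derivative $p$.

At this point the right side of (9) is $o(m-c)=o(\ell^2)$, while the left side is at least $\eta\ell^2/12$. This contradiction completes the proof. ∎

## B Proof of Proposition 2

**(1)** Let $M(x)=|\{i:x_i\le\frac12\}|-\frac n2$. Return the leftmost maximizer $y$ of $\Phi_x$ over $[0,\frac12]$ if $M<0$, over $[\frac12,1]$ if $M>0$, and over $[0,1]$ if $M=0$.

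We first check 2-IFS, which is clear when $M=0$. If $M<0$, then $\Phi_x$ is strictly decreasing just left of $\frac12$ and increasing on the negative reals. So $y<\frac12$, and $y$ maximizes $\Phi_x$ over $(-\infty,\frac12]$. Being a local maximum, $y$ is balanced and satisfies (1).

An agent at distance less than $\frac1{2n}$ from $y$ would give $\Phi_x(y\pm\frac1n)>\Phi_x(y)$ on her side. This is possible only if $y=\frac{n-1}{2n}$ and she lies in $(y,\frac12)$. But then $M>0$, a contradiction. The case $M>0$ is analogous and gives $y>\frac12$.

An outcome $y<\frac12$ requires $M\le0$, an outcome $y>\frac12$ requires $M\ge0$, and $y=\frac12$ requires $M=0$. Merging two profiles with outcome $y$, or moving an agent outward, therefore either keeps the interval of maximization or shrinks it to the half containing $y$. The proof of Theorem 1 now gives consistency and exaggeration-proofness.

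At $(0,0.6,0.6)$ the outcome is $\frac13$. This violates 2-UFS, so it does not maximize the potential.

**(2)** Let $\varphi$ be the 1-periodic function equal to $|t|(1-|t|)$ on $[-1,1]$. Return the leftmost maximizer in $[0,1]$ of $\sum_i\varphi(y-x_i)$. The score is additive over agents, so the mechanism is consistent.

By periodicity, the outcome is a maximizer over $\mathbb R$. The function $\varphi(t)+t^2-|t|$ is convex, so Lemma 1 gives 2-UFS. For a single agent at $0$ the outcome is $\frac12$, whereas the potential is maximized only at $1$.

**(3)** Use $f_\Phi$ unless $n=2$. For two agents with $x_1\le x_2$, return

- $\frac12$ if $x_1\le\frac14$ and $x_2\ge\frac34$;
- $0$ if $x_1>\frac14$ and $x_2>\frac12$;
- $1$ otherwise, that is, if $x_2\le\frac12$, or if $x_1\le\frac14$ and $x_2<\frac34$.

Each region is closed under outward moves, and its outcome satisfies 2-UFS. At $(0.3,0.6)$ the outcome is $0$, although $\Phi_x(0)=0.9<1.1=\Phi_x(1)$. ∎
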